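\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\title{A Short Proof of the Equipartition of Reachable Outputs when Rate is above Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic equipartition property (AEP) of Wu and Xie, for discrete memoryless channels with finite alphabets, is given a short self-contained proof. It says that, with a typical codebook of rate above the mutual information and with typical noise, all typical outputs that are reachable from typical inputs have nearly the same probability on the exponential scale. The proof uses one multinomial probability, a symmetry and Bayes' rule. Its central estimate holds at every positive rate, so it also gives the entropy rate of the output of a random codebook, with no division into cases and no coding theorem. Two statements of the original paper are corrected: unreachable outputs must be excluded, and the notion of a typical codebook must be widened before a random codebook satisfies it.
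\end{abstract}

\section{Introduction}\label{S:Intro}

In Shannon's random coding argument, a codebook drawn from $p_0(x)$ at a rate $R$ below the mutual information $I_0(X;Y)$ splits the likely channel outputs into nearly disjoint clusters, one for each codeword.

Wu and Xie \cite{WX} asked what remains of these clusters when $R>I_0(X;Y)$, and in particular when $R$ is above capacity. Their main theorem is an AEP: with a typical codebook and typical noise, each typical output has probability $2^{-nH_0(Y)}$ to first order in the exponent. They also found the entropy rate of the output given a random codebook. Their motivation was the compress-and-forward scheme of \cite{CEG}, and they concluded that at such rates a relay cannot losslessly compress its observation any better by knowing the source's codebook.

Here these results are derived, for discrete memoryless channels with finite alphabets, from two observations. The first is that the probability of a joint type class cannot decrease when one conditions on an input or an output that occurs in it. Hence a single lower bound disposes of every conditioning in the problem, and Bayes' rule gives the output probability averaged over codebooks. The second is that an output which occurs under typical noise is explained by at least one codeword. If the number $N$ of such codewords is close to its mean $\mu$ and $N\ge1$, then $N$ is within a polynomial factor of $1+\mu$, whether $\mu$ is large or small. The probability of the output is then about
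\begin{equation}\label{E:intro}
2^{-n(R+H_0(Y|X))}+2^{-nH_0(Y)}
\end{equation}
at every rate. The AEP, both cases of the entropy formula, and the relay result are all read off from (\ref{E:intro}).

Two statements of \cite{WX} are false as printed; counterexamples are in Appendix \ref{A:examples}. First, when the channel has zero transition probabilities, a typical output may be unreachable from all typical inputs, and it then has probability zero. We prove the AEP \cite[Theorem 3.1]{WX} for all the other typical outputs, with the original definitions and for every typical codebook. Second, \cite[Theorem 3.2]{WX} claims that a random codebook is typical with high probability, but the tolerance in the definition is too narrow. Inserting a factor of two gives a wider class, which does have high probability, and our proof of the AEP covers this whole class.

The subject is part of soft covering \cite{Wyner,HV}. The shortest route to the results of \cite{WX} that we can assemble from the literature has three parts. The joint typicality lemma \cite[Sec.~2.5]{EGK} bounds $\mu$ from both sides. The Chernoff and union bounds control all outputs at once, as in Ahlswede and Winter \cite{AW} and Cuff \cite{Cuff}. A separate argument treats the entropy; see Bandemer, El Gamal and Kim \cite[Lemma 1]{BEK}, or the use of Jensen's inequality by Hou and Kramer \cite{HK}, which is closely related to Hayashi's work \cite{Hayashi}. The Jensen argument is itself short, but it bounds an average and does not give the AEP.

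We keep only the second part, which takes a few lines. The first is replaced by the one-sided bound and the symmetry just described, and the third becomes a corollary. The Vapnik--Chervonenkis theorem, Fano's inequality and the channel coding theorem, all used in \cite{WX}, are not needed. The tools that remain are standard. The multinomial bound and the use of permutations belong to the method of types \cite{CK}. The two regimes of a binomial count are familiar from type class enumeration \cite[Sec.~4.3]{MW}, and the two terms of (\ref{E:intro}) correspond to the sparse and bulk branches in Merhav's study of the moments of the output distribution \cite{Merhav}.

Section \ref{S:Pre} fixes the definitions, and Section \ref{S:Results} states three theorems. These are proved in Sections \ref{S:AEP}, \ref{S:WHP} and \ref{S:Entropy}, in that order. Section \ref{S:Relay} returns to the relay.

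\section{Preliminaries}\label{S:Pre}

Fix a discrete memoryless channel $(\cX,p(b|a),\cY)$ with finite alphabets, an input distribution $p_0(a)$, and a rate $R>0$. The quantities $H_0$ and $I_0$ refer to $p_0(a,b)=p_0(a)p(b|a)$, and logarithms are to base 2. We write $\x,\y$ for sequences of length $n\ge2$, and $p_0(\x)$, $p_0(\y)$, $p(\y|\x)$ for the product distributions. As usual, $M=2^{nR}$ is treated as an integer. Put
\[
h:=\min\{H_0(Y),\,R+H_0(Y|X)\}.
\]

\subsection{Strong Typicality}

We use the typical sets of \cite{WX}, with the same constants. Let $\tau(a,b)$ be the joint type of $(\x,\y)$, with marginals $\tau(a)$ and $\tau(b)$.

\begin{definition}
The set $A_\epsilon(X)$ consists of the $\x$ with $p_0(\x)>0$ and $|\tau(a)-p_0(a)|<\epsilon/|\cX|$ for all $a$. The set $A_\epsilon(Y)$ is defined likewise, with $\epsilon/|\cY|$. The set $A_\epsilon(Y|\x)$ consists of the $\y$ with $p(\y|\x)>0$ and
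\[
|\tau(a,b)-p(b|a)\tau(a)|\le\epsilon(1+1/|\cY|)\quad\text{for all }a,b.
\]
\end{definition}

Nonnegative numbers with an integer sum can be rounded up or down to integers with the same sum, and ``rounding'' will always mean this. We assume $n\epsilon\ge1$. This serves only to make typical noise possible for every input: rounding the numbers $n\tau(a)p(b|a)$, for each $a$, shows that $A_\epsilon(Y|\x)$ is nonempty.

\begin{definition}
Let
\[
G:=\{(\x,\y):\x\in A_\epsilon(X),\ \y\in A_\epsilon(Y|\x)\},\qquad F(\y):=\{\x:(\x,\y)\in G\}.
\]
An output $\y$ is \emph{reachable} if $F(\y)$ is nonempty.
\end{definition}

Every pair in $G$ has $p_0(\x)p(\y|\x)>0$. For pairs with this property, the identity
\[
\tau(a,b)-p_0(a,b)=[\tau(a,b)-p(b|a)\tau(a)]+p(b|a)[\tau(a)-p_0(a)]
\]
gives
\begin{equation}\label{E:sandwich}
\|\tau-p_0\|_\infty<\frac{\epsilon}{|\cX||\cY|}\ \Longrightarrow\ (\x,\y)\in G\ \Longrightarrow\ \|\tau-p_0\|_\infty\le3\epsilon,
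\end{equation}
where the norm is the maximum over $(a,b)$.

For positive $u$ and $v$, we write
\[
u\approx v\quad\text{if}\quad|\log(u/v)|\le c\,(n\epsilon+\log n),
\]
where $c$ depends only on the channel, $p_0$ and $R$. When $\epsilon\to0$ as $n\to\infty$, which is the limit taken in the AEP of \cite{WX}, this implies $\frac1n\log(u/v)\to0$, written there as $u\doteq v$.

\subsection{Typical and Balanced Codebooks}

A codebook is a list $\cC=(\x(1),\ldots,\x(M))$. The input $X^n$ is the codeword of a uniform message, $Y^n$ is the output, and $E$ is the event $(X^n,Y^n)\in G$. If all codewords lie in $A_\epsilon(X)$, then $E$ says exactly that the noise is $\epsilon$-typical.

The random codebook $\bC$ has independent codewords with law $\pi=p_0(\,\cdot\mid T)$, where $T\supseteq A_\epsilon(X)$ and $p_0(T)>0$. The ensemble of \cite{WX} is $T=A_\epsilon(X)$, and the i.i.d.\ ensemble is $T=\cX^n$. The number of codewords that explain $\y$, and its mean, are
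\[
N(\y):=|\{w:\x(w)\in F(\y)\}|,\qquad \mu(\y):=M\pi(F(\y)).
\]

\begin{definition}[Wu and Xie]
With $T=A_\epsilon(X)$, a codebook is \emph{$\epsilon$-typical} if its codewords lie in $A_\epsilon(X)$ and $|N(\y)-\mu(\y)|\le n^3R$ for all $\y\in A_\epsilon(Y)$.
\end{definition}

\begin{definition}
A codebook is \emph{balanced at $\y$} if
\begin{equation}\label{E:balanced}
N(\y)\le2\mu(\y)+n^3R\quad\text{and}\quad\mu(\y)\le2N(\y)+n^3R.
\end{equation}
It is \emph{balanced} if this holds for all $\y\in\cY^n$.
\end{definition}

An $\epsilon$-typical codebook is clearly balanced at every $\y\in A_\epsilon(Y)$.

\section{Main Results}\label{S:Results}

The three theorems below correspond to Theorems 3.1--3.3 of \cite{WX}.

\begin{theorem}\label{T:AEP}
Let $R>I_0(X;Y)$. There are $\epsilon_*>0$ and $n_*$, depending only on the channel, $p_0$ and $R$, such that the following holds for $n\ge n_*$ and $1/n\le\epsilon\le\epsilon_*$. For every $\epsilon$-typical codebook $\cC$ and every reachable $\y\in A_\epsilon(Y)$,
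\begin{equation}\label{E:AEP}
\Pr(Y^n=\y\mid E,\cC)\approx2^{-nH_0(Y)}.
\end{equation}
More generally, (\ref{E:AEP}) holds whenever the codewords lie in $A_\epsilon(X)$, $\y$ is reachable, and $\cC$ is balanced at $\y$.
\end{theorem}

\begin{remark}
For an unreachable $\y$ the left side of (\ref{E:AEP}) is zero, so no output is omitted for which (\ref{E:AEP}) could hold. For $n\epsilon\ge2|\cX||\cY|$, Appendix \ref{A:reach} shows that all of $A_{\epsilon/(2|\cX|)}(Y)$ is reachable. It also shows that all of $A_\epsilon(Y)$ is reachable if, in addition, the transition probabilities are positive and $\epsilon$ is small. The proofs of the theorems do not use the appendices.
\end{remark}

\begin{theorem}\label{T:WHP}
For every $R>0$,
\[
\Pr(\bC\text{ is not balanced})\le2|\cY|^n\,2^{-n^3R},
\]
which tends to zero as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{T:Entropy}
Let $T=A_\delta(X)$, where $\delta>0$ is fixed or, more generally, $n\delta^2\to\infty$. For every $R>0$,
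\[
\lim_{n\to\infty}\frac1nH(Y^n|\bC)=\min\{H_0(Y),\,R+H_0(Y|X)\},\qquad\lim_{n\to\infty}\frac1nH(Y^n)=H_0(Y).
\]
\end{theorem}

Any $\delta>|\cX|$ gives the i.i.d.\ ensemble. The boundary rate $R=I_0(X;Y)$ is included.

\section{AEP of Reachable Output Sequences}\label{S:AEP}

The proof of Theorem \ref{T:AEP} rests on two lemmas, one for each observation in the Introduction. Let $Q(\x,\y)=p_0(\x)p(\y|\x)$ be the i.i.d.\ law on pairs, and put $\lambda:=2^{-nH_0(Y|X)}$.

\begin{lemma}\label{L:symmetry}
For every $(\x,\y)\in G$,
\begin{gather}
p(\y|\x)\approx\lambda,\qquad p_0(\y)\approx2^{-nH_0(Y)},\label{E:linear}\\
Q(G)\approx Q(G|\x)\approx Q(G|\y)\approx1.\label{E:free}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The joint type $\tau$ vanishes where $p_0$ does and is within $3\epsilon$ of $p_0$. The numbers $-\frac1n\log p(\y|\x)$ and $-\frac1n\log p_0(\y)$ are linear in $\tau$, with values $H_0(Y|X)$ and $H_0(Y)$ at $\tau=p_0$. This gives (\ref{E:linear}).

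Let $J\subseteq G$ be the set of all pairs of joint type $\tau$, and let $p_{\min}$ be the least positive value of $p_0(a,b)$. Since $(k/e)^k\le k!\le ek(k/e)^k$ for $k\ge1$,
\begin{align*}
Q(J)=n!\prod\frac{p_0(a,b)^{n\tau(a,b)}}{(n\tau(a,b))!}
&\ge(en)^{-|\cX||\cY|}\prod\left(\frac{p_0(a,b)}{\tau(a,b)}\right)^{n\tau(a,b)}\\
&\ge(en)^{-|\cX||\cY|}\left(1+3\epsilon/p_{\min}\right)^{-n}\approx1,
\end{align*}
where the products run over $\tau(a,b)>0$. By symmetry, $Q(J|\y')$ has the same value for all rearrangements $\y'$ of $\y$, and it is zero for all other $\y'$. Its average $Q(J)$ is therefore at most $Q(J|\y)$. In the same way, $Q(J)\le Q(J|\x)$. So all three probabilities in (\ref{E:free}) lie between $Q(J)$ and $1$.
\end{IEEEproof}

\begin{lemma}\label{L:allrates}
Let $R>0$ and let $\y$ be reachable. Averaged over the random codebook,
\begin{equation}\label{E:average}
\Pr(Y^n=\y,E)\approx\frac{\lambda\,\mu(\y)}{M}\approx2^{-nH_0(Y)}.
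\end{equation}
If a codebook $\cC$ is balanced at $\y$ and has $N(\y)\ge1$, then
\begin{equation}\label{E:flat}
\Pr(Y^n=\y,E\mid\cC)\approx2^{-nh}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $N=N(\y)$ and $\mu=\mu(\y)$. Since $F(\y)\subseteq T$, Bayes' rule gives
\[
\Pr(Y^n=\y,E)=\sum_{\x\in F(\y)}\pi(\x)p(\y|\x)=\frac{p_0(\y)\,Q(G|\y)}{p_0(T)}.
\]
By Lemma \ref{L:symmetry}, the sum is $\approx\lambda\mu/M$. By the same lemma and $Q(G)\le p_0(T)\le1$, the quotient is $\approx2^{-nH_0(Y)}$. This proves (\ref{E:average}).

When $N\ge1$, (\ref{E:balanced}) gives $N\le(2+n^3R)(1+\mu)$ and $1+\mu\le(3+n^3R)N$. Thus $N\approx1+\mu$, and
\begin{equation}\label{E:key}
\Pr(Y^n=\y,E\mid\cC)=\frac1M\sum_{w:\,\x(w)\in F(\y)}p(\y|\x(w))\approx\frac{\lambda N}{M}\approx\frac{\lambda}{M}+\frac{\lambda\mu}{M}.
\end{equation}
The first term on the right is $2^{-n(R+H_0(Y|X))}$, and the second is given by (\ref{E:average}). Their sum is $\approx2^{-nh}$.
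\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:AEP}]
It suffices to prove the more general statement. By (\ref{E:average}), $\mu(\y)\approx2^{n(R-I_0(X;Y))}$, so $\mu(\y)>n^3R$ for all small $\epsilon$ and large $n$. Then (\ref{E:balanced}) forces $N(\y)\ge1$, and (\ref{E:flat}) applies, with $h=H_0(Y)$. It remains to divide by $\Pr(E|\cC)=\frac1M\sum_wQ(G|\x(w))$. This is $\approx1$ by (\ref{E:free}), because each codeword belongs to a pair in $G$.
\end{IEEEproof}

\begin{remark}
The computation in \cite{WX} conditions the noise separately for each codeword and keeps the message uniform. This divides the $w$th term of the sum in (\ref{E:key}) by $Q(G|\x(w))\approx1$, so Theorem \ref{T:AEP} also holds under that convention.
\end{remark}

\section{The Probability that a Codebook is Balanced}\label{S:WHP}

This section is the usual combination of the Chernoff and union bounds \cite{AW,Cuff}.

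\begin{IEEEproof}[Proof of Theorem \ref{T:WHP}]
For a fixed $\y$, the count $N=N(\y)$ is binomial with $M$ trials and mean $\mu=\mu(\y)$. Hence
\[
\mathbb{E}\,2^{N}=\left(1+\frac{\mu}{M}\right)^M\le e^{\mu}\le2^{2\mu},\qquad
\mathbb{E}\,2^{-2N}=\left(1-\frac{3\mu}{4M}\right)^M\le e^{-3\mu/4}\le2^{-\mu}.
\]
So $2^{N-2\mu}$ and $2^{\mu-2N}$ have mean at most $1$. By Markov's inequality, each half of (\ref{E:balanced}) fails with probability at most $2^{-n^3R}$. Summing over the $|\cY|^n$ outputs completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{T:Entropy}}\label{S:Entropy}

Lemma \ref{L:allrates} says that the output distribution is nearly flat apart from an unlikely event, and this determines its entropy.

\begin{IEEEproof}[Proof of Theorem \ref{T:Entropy}]
Take $\epsilon=\min\{\delta,n^{-1/3}\}$. Then $T\supseteq A_\epsilon(X)$, and $\approx$ means equality up to a uniform factor $2^{o(n)}$. Since $n\epsilon^2\to\infty$, Chebyshev's inequality and (\ref{E:sandwich}) give $\Pr(E)=Q(G)/p_0(T)\ge Q(G)\to1$.

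Let $Z$ be the indicator that $E$ occurs and $\bC$ is balanced. By Theorem \ref{T:WHP}, $\Pr(Z=1)\to1$. When $Z=1$, the transmitted codeword lies in $F(Y^n)$, so $N(Y^n)\ge1$, and (\ref{E:flat}) gives $-\log p(Y^n,Z|\bC)=nh+o(n)$ uniformly. In the expectation
\[
H(Y^n,Z|\bC)=\mathbb{E}\,[-\log p(Y^n,Z|\bC)],
\]
the outcomes with $Z=1$ therefore contribute $nh+o(n)$. Those with $Z=0$ contribute at least zero and at most $H(Z|\bC)+\Pr(Z=0)\,n\log|\cY|=o(n)$. Removing $Z$ changes the entropy by at most one bit, so $H(Y^n|\bC)=nh+o(n)$.

For $H(Y^n)$, drop the conditioning on $\bC$, let $Z$ be the indicator of $E$, and use (\ref{E:average}) in place of (\ref{E:flat}). The same computation gives $H(Y^n)=nH_0(Y)+o(n)$.
\end{IEEEproof}

\section{Compression Rate for the Relay's Observation}\label{S:Relay}

Suppose that a relay observes $Y^n$ and describes it by a fixed-length code, from which the destination must recover $Y^n$. The next theorem contains \cite[Theorem 7.1]{WX} and strengthens its converse.

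\begin{theorem}
Generate $\bC$ as in Theorem \ref{T:Entropy}, with $R>0$.
\begin{enumerate}
\item At any rate $R_1>H_0(Y)$, the error probability can be made to vanish without knowledge of $\bC$.
\item At any rate $R_2<h$, the error probability tends to one, even if both ends know $\bC$.
\end{enumerate}
In particular, when $R\ge I_0(X;Y)$, knowing the codebook does not lower the required rate.
\end{theorem}

\begin{IEEEproof}
Take $\epsilon$ as in Section \ref{S:Entropy}. By (\ref{E:average}), there are at most $2^{nH_0(Y)+o(n)}$ reachable outputs. They do not depend on $\bC$, and $Y^n$ is one of them whenever $E$ occurs. Indexing them proves Part 1).

For each codebook, a decoder of rate $R_2$ has at most $2^{nR_2}$ possible outputs. By (\ref{E:flat}), its probability of success is at most
\[
\Pr(E^c)+\Pr(\bC\text{ is not balanced})+2^{nR_2}\,2^{-nh+o(n)},
\]
which tends to zero. This proves Part 2).
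\end{IEEEproof}

\appendices

\section{Which Outputs are Reachable}\label{A:reach}

The use of two tolerances in Part 1) below is standard; compare \cite[Sec.~2.5]{EGK}.

\begin{lemma}\label{L:reach}
Let $n\epsilon\ge2|\cX||\cY|$. An output $\y$ is reachable in each of the following cases:
\begin{enumerate}
\item $\y\in A_{\epsilon/(2|\cX|)}(Y)$;
\item $\y\in A_\epsilon(Y)$, and $p(b|a)\ge\epsilon$ for all $a,b$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $t$ be the type of $\y$, and let $\sigma(a,b)$ be a distribution with second marginal $t$ that vanishes where $p_0(a,b)$ does. For each $b$, round the numbers $n\sigma(a,b)$, and use them as the letter counts of $\x$ on the positions where $\y$ equals $b$. The resulting pair has $Q(\x,\y)>0$, and its joint type satisfies $\|\tau-\sigma\|_\infty<1/n\le\epsilon/(2|\cX||\cY|)$.

In Case 1), take $\sigma(a,b)=t(b)p_0(a|b)$. Then $\|\sigma-p_0\|_\infty<\epsilon/(2|\cX||\cY|)$, so $(\x,\y)\in G$ by (\ref{E:sandwich}).

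In Case 2), take $\sigma(a,b)=p_0(a)[p(b|a)+t(b)-p_0(b)]$. This is nonnegative, has marginals $p_0(a)$ and $t(b)$, and is within $\epsilon/|\cY|$ of $p_0(a,b)$. Hence $|\tau(a)-p_0(a)|<|\cY|/n<\epsilon/|\cX|$, and
\[
|\tau(a,b)-p(b|a)\tau(a)|\le\frac1n+\frac{\epsilon}{|\cY|}+\frac{|\cY|}{n}\le\epsilon\left(1+\frac1{|\cY|}\right).
\]
Again $(\x,\y)\in G$.
\end{IEEEproof}

\section{Why the Two Corrections are Needed}\label{A:examples}

\subsection{A Typical Output of Probability Zero}

Let $\cX=\{1,2,3\}$, $p_0=(\frac12,\frac14,\frac14)$ and $\cY=\{0,1,2,3\}$. Input $1$ produces $0$ or $1$ with equal probability, and inputs $2$ and $3$ are received unchanged. The output distribution is uniform. Let $\epsilon<1$, let $n\epsilon$ be large, and take $\y$ of type
\[
\left(\tfrac14+\tfrac\epsilon5,\ \tfrac14+\tfrac\epsilon5,\ \tfrac14-\tfrac\epsilon5,\ \tfrac14-\tfrac\epsilon5\right)+O(1/n).
\]
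Since $\epsilon/5<\epsilon/4$, this $\y$ is in $A_\epsilon(Y)$. The only input that can produce it contains the letter $1$ with frequency $\frac12+\frac{2\epsilon}5+O(1/n)$. Since $2\epsilon/5>\epsilon/3$, that input is not in $A_\epsilon(X)$. So $\y$ has probability zero under every $\epsilon$-typical codebook.

Such codebooks exist at every positive rate once $n^3R\ge1$. Give the sequences $\x\in A_\epsilon(X)$ the multiplicities obtained by rounding $M\pi(\x)$. Each set $F(\y')$ has at most one element, so $|N(\y')-\mu(\y')|<1$ for all $\y'$.

\subsection{Random Codebooks are Rarely $\epsilon$-Typical}

Take any channel and input distribution with $0<I_0(X;Y)<R$, a small fixed $\epsilon$, and $T=A_\epsilon(X)$. For each large $n$ choose $\y\in A_{\epsilon/(2|\cX|)}(Y)$, which is reachable by Lemma \ref{L:reach}. By (\ref{E:average}), $\mu=\mu(\y)$ grows exponentially, while $\mu/M\to0$. The binomial variable $N(\y)$ therefore has exponentially large variance $\mu(1-\mu/M)$. By the central limit theorem for binomial variables,
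\[
\Pr(\bC\text{ is $\epsilon$-typical})\le\Pr(|N(\y)-\mu|\le n^3R)\to0,
\]
whereas \cite[Theorem 3.2]{WX} gives the limit as $1$. The discrepancy comes from the form of the Vapnik--Chervonenkis theorem quoted there. Its sample size is, up to a logarithm, inversely proportional to the accuracy, while a two-sided additive approximation requires the inverse square in general.

\end{document}
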